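# The Two-Thirds Law: Finite-Sample Analysis of Receding-Horizon Sampling-based MPC and Its Optimal Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based Model Predictive Control (MPC) draws $N$ Gaussian rollouts per time step, averages them with cost-dependent weights, and warm-starts the next step from the result. Existing optimal covariance designs treat a single step and use a determinant constraint in place of the sample budget. They prescribe $\Sigma\propto D^{-1/2}$ (CoVO-MPC) or $\Sigma\propto D^{-1}$, where $D$ is the cost Hessian. We solve the design problem with the actual budget $N$, in receding horizon, for quadratic costs whose optimum is revised randomly at every step. In high dimension $d$, we determine the steady-state suboptimality exactly and show that the optimal covariance solves a cubic matrix equation. For isotropic revisions, the solution is $D^{-1/2}$ when $N\ll\sqrt d$ and $D^{-2/3}$ when $N\ge d^{1/2+\varepsilon}$. In the latter case the optimal suboptimality is asymptotic to $(\operatorname{tr}D^{2/3})^{3/2}/\big(4\sqrt{\log(N/\sqrt d)}\big)$. The lower bound holds, with this constant, for every covariance schedule fixed in advance and every monotone weighting rule, including MPPI and the cross-entropy weights.

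## 1. Introduction

Model Predictive Path Integral control (MPPI; Williams et al., 2017) and the cross-entropy method (CEM) need only a simulator and run well on parallel hardware. Their performance depends strongly on the sampling covariance. Yi et al. (2024) turned its choice into a mathematical problem. They analyzed one MPPI step with infinitely many samples, imposed $\det\Sigma\le\alpha$, and derived the CoVO-MPC rule $\Sigma\propto D^{-1/2}$ for an isotropic initial error and small temperature.

A real controller is limited by its number of rollouts. Its initial error is also not given: it consists of what earlier steps failed to remove, including their sampling noise, and so depends on $\Sigma$. Yi et al. left both the finite-sample and the receding-horizon analysis open. We treat them together and ask for the best covariance given $N$ rollouts per step.

- **Exact performance.** We compute the long-run suboptimality of rank-based rules, such as CEM, and of MPPI with a normalized temperature. The formula covers $2\le N\le\exp(d^{o(1)})$ (Theorem 1).
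- **Optimal covariance.** The design problem reduces to a convex program. Its solution satisfies $W=c_1\Sigma D\Sigma+c_2\Sigma D\Sigma D\Sigma$, where $W$ is the covariance of the revisions to the optimum (Theorem 2). For $W=I$, the quadratic term gives CoVO-MPC and the cubic term gives $D^{-2/3}$.
- **A matching limit.** We prove a nonasymptotic lower bound for all covariance schedules and all monotone weights (Theorem 4). For $N\ge d^{1/2+\varepsilon}$, the two-thirds design attains it with the sharp constant (Theorem 5, the main result).

Implementations usually have $N$ far above $\sqrt d$. The quadrotor experiments of Yi et al. use $N=8192$ and $d=128$. In the many-sample regime, the isotropic, CoVO and inverse-Hessian designs can each lose an arbitrarily large factor.

## 2. Preliminaries and Related Work

**Notations.** The horizon is $H$, the input dimension is $m$, and $d=mH$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For $\Omega\succeq0$, let $\|\Omega\|_{2/3}=(\operatorname{tr}\Omega^{2/3})^{3/2}$. The letters $c,C$ denote positive constants that may change between lines, and $\asymp$ means equality up to such constants.

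### 2.1 Theory of Sampling-based MPC

Pan et al. (2026) minimize the expected rollout cost under a determinant constraint, which gives $\Sigma\propto D^{-1}$, and realize this covariance by feedback. Fazlyab et al. (2026) interpret MPPI as preconditioned gradient descent. Ito et al. (2026) study how the covariance affects stability and sample efficiency on linear-quadratic problems.

Fiedler and Borghi (2026), Lei et al. (2026), and Yoon and Kim (2026) prove finite-sample guarantees, the last two also in closed loop. They give sample sizes that suffice to approximate the infinite-sample update. To our knowledge, neither the optimal covariance for a given $N$ in receding horizon nor the best achievable cost has been determined.

### 2.2 Evolution Strategies and Tracking

Rank-based updates are evolution strategies with weighted recombination. Their one-step progress is classical (Beyer, 2001), and Akimoto et al. (2020) analyze it rigorously on convex quadratics. The constants $a$ and $\nu$ below come from that literature.

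The closest precedent for Theorem 1 is Arnold and Beyer (2002). They approximate the tracking error for a randomly moving sphere with isotropic sampling. Our formula recovers their small-population expression.

In adaptive filtering, the optimal gain for tracking a random walk solves a quadratic matrix equation (Benveniste et al., 1990). This is the counterpart of our quadratic term. The cubic term arises because the curvature of the cost perturbs the ranking of the samples.

## 3. Problem Formulation

At time $t$ the cost is
$$J_t(U)=J_t^*+(U-U_t^*)^\top D(U-U_t^*),\qquad D=\mathcal T^\top\mathcal T\succ0.$$
The controller draws $N\ge2$ independent samples $U_i\sim\mathcal N(U_{\mathrm{in}|t},\Sigma_t)$. It returns $U_{\mathrm{out}|t}=\sum_iw_iU_i$, where the probability vector $w$ is a function of the sampled costs $J_1,\dots,J_N$.

Put $e_t=\mathcal T(U_{\mathrm{in}|t}-U_t^*)$, $e_t^+=\mathcal T(U_{\mathrm{out}|t}-U_t^*)$ and $S_t=\mathcal T\Sigma_t\mathcal T^\top$. We study the loop
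$$e_t^+=e_t+\bar\xi_t,\qquad \bar\xi_t=\sum_iw_i\xi_i,\qquad e_{t+1}=Fe_t^++\zeta_t. \tag{1}$$
Here $\xi_i\sim\mathcal N(0,S_t)$, and $J_i=|e_t+\xi_i|^2$ up to a common constant. The matrix $F$ represents the warm start. The revisions $\zeta_t\sim\mathcal N(0,\Omega)$ are independent of the past, with $\Omega=\mathcal TW\mathcal T^\top\succ0$. The initial error $e_1$ is any fixed vector. We assume
$$\|F\|\le1,\qquad \operatorname{rank}(I-F^\top F)\le\varrho,\qquad\operatorname{rank}(F\Omega-\Omega F)\le\varrho. \tag{2}$$
Performance is the time average of the suboptimality studied by Yi et al.:
$$\mathcal J=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\big[J_t(U_{\mathrm{out}|t})-J_t^*\big]=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E|e_t^+|^2 .$$

The case $F=I$, $\varrho=0$ is an optimum that follows a random walk. The next example includes the actual shift of MPC.

**Example (LQ tracking with revised previews).** Consider $x_{t+1}=Ax_t+Bu_t+\upsilon_t$ in $\mathbb R^n$, with $A$ stable and $\upsilon_t$ centered Gaussian white noise. A reference trajectory is generated by the noiseless model from a previewed input sequence. At each step the preview is shifted, padded with zero, and revised by an independent $\mathcal N(0,W_0)$ vector. Assume that $W_0$ is block Toeplitz with spectrum bounded above and below.

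Let $\delta_h,\tilde u_h$ be the predicted state and input deviations from the reference. Use a positive definite quadratic stage cost with input weight $R$, the Riccati terminal cost $P_\infty$, and the LQR gain $K_\infty$. Completing the square shows that we may take the blocks of $e_t$ to be
$$(R+B^\top P_\infty B)^{1/2}(\tilde u_h-K_\infty\delta_h).$$
Thus $\mathcal T$ is block Toeplitz, and $\mathcal T^{\pm1}$ are bounded uniformly in $H$.

The usual warm start drops the first input and appends $K_\infty\delta_{H+1}$. Then (1) holds exactly, with $F$ the block shift and $\Omega$ equal to $\mathcal TW_0\mathcal T^\top$ plus a bounded positive semidefinite matrix of rank at most $n$. A block Toeplitz matrix commutes with $F$ up to rank $2m$. Hence (2) holds with $\varrho=6m+2n$ for every $H$.

**Weighting rules.** We compute $\mathcal J$ for two families.

- A *rank rule* assigns fixed weights $w_{(1)}\ge\dots\ge w_{(N)}$ in order of increasing cost. The top-$k$ average of CEM is an example.
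- *Normalized MPPI* uses $w_i\propto\exp(-\beta J_i/\hat s)$, where $\hat s$ is the standard deviation of the $N$ sampled costs.

Apply the rule to independent standard normal costs $g_1,\dots,g_N$ and define
$$a=-\mathbb E\sum_iw_ig_i,\qquad\nu=\mathbb E|w|^2,\qquad\nu_4=\mathbb E|w|^4.$$
Thus $a$ measures selection strength and $1/\nu$ is an effective sample size.

**Long-horizon regime.** Asymptotic statements take $d\to\infty$ with $\log N\le d^{o(1)}$. We choose units so that $\operatorname{tr}\Omega=d$. For an arbitrary fixed $K\ge4$, we assume that $\varrho\le K$ and that the spectrum of $\Omega$ lies in $[1/K,K]$. Constants may depend on $K$.

A rule and a constant covariance $S$, with $\sigma=\|S\|$, are *admissible* if $a\ge1/K$, $\beta\le d^{o(1)}$, $S$ has condition number at most $K$, and
$$1/K\le\sigma\le Kd^{3/4},\qquad \nu_4\sigma^2\le d^{1/2-1/K}(1+\nu\sigma)^2 .$$
The last condition limits rare collapses of the MPPI weights. It always holds for rank rules.

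## 4. Main Theoretical Results

We first compute the cost of a design, then optimize it, and finally compare the result with a much larger class of controllers. All proofs are in Appendix A.

### 4.1 Steady-State Analysis for Finite $N$

Consider the following equations for a gain $\eta>0$ and a matrix $P\succeq0$:
$$P=F\big[(I-\eta S)P(I-\eta S)+\nu S\big]F^\top+\Omega,\qquad \eta^2\big(4\operatorname{tr}SP+2\operatorname{tr}S^2\big)=4a^2. \tag{3}$$

**Theorem 1.** *Take an admissible design in the long-horizon regime.*

*(i) For large $d$, (3) has a solution, and every solution satisfies $\mathcal J=(1+O(d^{-c}))\operatorname{tr}P$.*

*(ii) Suppose also that $\|FS-SF\|_1=O(\varrho\sigma)$, and that either $\varrho=0$ or $a^2\sigma/(1+\nu\sigma)\to\infty$. With $b=\operatorname{tr}(\Omega+\nu S)/d$,*
$$\mathcal J=(1+o(1))\,\frac{\big(\nu d+\operatorname{tr}S^{-1}\Omega\big)\big(bd+\sqrt{b^2d^2+8a^2\operatorname{tr}S^2}\big)}{8a^2}. \tag{4}$$

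The nonlinear loop therefore behaves like a linear filter with gain $\eta S$ and injected noise $\nu S$. The second equation in (3) says that $\eta$ is $2a$ divided by the standard deviation of the rollout cost. The commutator condition in (ii) holds whenever $S$ is proportional to a fixed power of $\Omega$.

### 4.2 Optimal Covariance Design

In terms of $G=\eta S$, the design problem is convex:
$$\mathcal V=\min_{\eta>0,\;G\succ0}\ \frac{\nu d}{2\eta}+\frac12\operatorname{tr}G^{-1}\Omega\quad\text{s.t.}\quad\eta\operatorname{tr}\Omega+\nu\operatorname{tr}G+\operatorname{tr}G^2\le2a^2. \tag{5}$$
Its constraint replaces the determinant constraint, and it determines the scale of the covariance as well as its shape.

**Theorem 2.** *Problem (5) has a unique solution $(\eta_\star,G_\star)$. It is given by*
$$\Omega=2\mu G_\star^2(\nu I+2G_\star),\qquad \eta_\star^2=\frac{\nu d}{2\mu\operatorname{tr}\Omega}, \tag{6}$$
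*where $\mu>0$ makes the constraint tight. In the long-horizon regime, take a rule with $a\ge1/K$ and $\beta\le d^{o(1)}$, and suppose that $\varrho=0$ or $a^2/\nu\to\infty$.*

*(i) Every admissible covariance has $\mathcal J\ge(1-o(1))\mathcal V$, whether or not it commutes with $F$ or $\Omega$.*

*(ii) If $\nu\ge1/d$ and $\nu_4\le d^{1/4}\nu^2$, then $S_\star=G_\star/\eta_\star$ is admissible, after enlarging $K$, and attains $\mathcal J=(1+o(1))\mathcal V$.*

In the original coordinates, (6) reads $W=c_1\Sigma D\Sigma+c_2\Sigma D\Sigma D\Sigma$ with $c_1,c_2>0$.

**Corollary 3.** *Take $a\ge1/K$ in the long-horizon regime. If $\nu\sqrt d/a\to\infty$, as happens whenever $N=o(\sqrt d)$, then*
$$S_\star=(1+o(1))\,\nu^{-1}\Omega^{1/2},\qquad\mathcal V=(1+o(1))\,\frac{\nu\,(d+\operatorname{tr}\Omega^{1/2})^2}{4a^2}.$$
*If $\nu\sqrt d/a\to0$, then $S_\star$ is asymptotically proportional to $\Omega^{1/3}$, and*
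$$\mathcal V=(1+o(1))\,\frac{\|\Omega\|_{2/3}}{2\sqrt2\,a}.$$

For $W=I$, these shapes are $\Sigma\propto D^{-1/2}$ and $\Sigma\propto D^{-2/3}$. The CoVO-MPC rule was derived for infinitely many samples, but here it is the optimal shape when samples are scarce.

### 4.3 Optimality Beyond Fixed Covariances and Weights

Call a rule *monotone* if each $w_i$ is nonincreasing in $J_i$ when the other costs are fixed. At each step the rule may be chosen using the entire past, and even the true error $e_t$. This class contains all rank rules, and MPPI at any temperature chosen before the current batch is drawn.

A *schedule* is any deterministic sequence $S_t\succeq0$. We place no restriction on its rank, scale or conditioning.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $d$, $N\ge2$ and $\Omega\succ0$ be arbitrary, and let $F$ satisfy the first two conditions in (2). For every schedule, every choice of monotone rules, and every real $k\in[1,N]$, the quantity $\bar{\mathcal J}=\mathcal J+\operatorname{tr}\Omega$ satisfies*
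$$\|\Omega\|_{2/3}\le4\bar{\mathcal J}\sqrt{\log(N/k)+2}+C\sqrt{(k\log N+\varrho)\,\bar{\mathcal J}\operatorname{tr}\Omega}. \tag{7}$$

The two terms correspond to two kinds of step. A step with effective sample size at least $k$ contracts weakly. A step with smaller effective sample size may contract more, but it injects noise. Taking $k$ near $\sqrt d$ gives the main result.

**Theorem 5 (two-thirds law).** *In the long-horizon regime, let $N\ge d^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$. The infimum of $\mathcal J$ over all schedules and monotone rules is*
$$(1+o(1))\,\frac{\|\Omega\|_{2/3}}{4\sqrt{\log(N/\sqrt d)}}. \tag{8}$$
*This value is attained by the constant covariance $S=\sqrt d\,\Omega^{1/3}$ with the top-$\lceil\sqrt d\log d\rceil$ average.*

*With the same covariance and a suitable $\beta$, normalized MPPI comes within any fixed factor greater than $\sqrt2$ of (8). If $\log N/\log d\to\infty$, it comes within any fixed factor greater than $1$.*

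In this regime, scheduling the covariance and adapting the weights bring no first-order gain. Further rollouts help only through the square root of a logarithm.

## 5. The Resulting Algorithm

Theorem 2 gives the following procedure, in arbitrary units.

**Offline.**

1. Compute $a$ and $\nu$ for the chosen rule. This requires only scalar Gaussian samples.
2. Diagonalize $\Omega=D^{1/2}WD^{1/2}=V\operatorname{diag}(\omega_j)V^\top$.
3. For $\mu>0$, solve $\omega_j=2\mu g_j^2(\nu+2g_j)$ for $g_j>0$, and put $\eta^2=\nu d/(2\mu\operatorname{tr}\Omega)$. Bisect on $\mu$ until $\eta\operatorname{tr}\Omega+\sum_j(\nu g_j+g_j^2)=2a^2$.
4. Set $\Sigma=\eta^{-1}D^{-1/2}V\operatorname{diag}(g_j)V^\top D^{-1/2}$.

**Online.** Sample with covariance $\Sigma$, form the weighted average, execute its first input, and shift.

As in CoVO-MPC, the main additional work is an eigendecomposition. The design also needs $W$, which can be estimated from successive optimal plans computed offline.

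## 6. Comparison of Designs

Let $W=I$, and use the sample budget and the top-$k$ weights of Theorem 5. At the best scale, (4) gives the design $\Sigma\propto D^{-p}$ the asymptotic cost
$$\frac{\operatorname{tr}D^p\,(\operatorname{tr}D^{2-2p})^{1/2}}{2\sqrt2\,a}.$$
For a concrete comparison, let a fraction $L^{-2/3}$ of the eigenvalues of $D$ equal $L$ and the rest equal $1$. Take $d\to\infty$ first, and then $L\to\infty$.

| Design | $p$ | $2\sqrt2\,a\,\mathcal J$ | Ratio to the optimum |
|---|---|---|---|
| Isotropic | $0$ | $d\,(\operatorname{tr}D^2)^{1/2}$ | $\Theta(L^{2/3})$ |
| CoVO-MPC | $1/2$ | $\operatorname{tr}(D^{1/2})\,(\operatorname{tr}D)^{1/2}$ | $\Theta(L^{1/6})$ |
| Inverse Hessian | $1$ | $\sqrt d\,\operatorname{tr}D$ | $\Theta(L^{1/3})$ |
| Two-thirds | $2/3$ | $(\operatorname{tr}D^{2/3})^{3/2}$ | $1$ |

## 7. Limitations and Future Work

The results concern quadratic costs and the suboptimality of the whole plan. We report no experiments. Apart from Theorem 4, the guarantees are asymptotic and assume that $\Omega$ has bounded condition number. Below $N=d^{1/2+\varepsilon}$, sharp optimality is proved only among admissible constant covariances. Fixed-temperature MPPI is covered by the lower bound but not by the exact formula.

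The lower bound does not cover covariances adapted to observed costs, momentum, or updates outside the convex hull of the samples. These are natural ways to try to beat (8). Extending the exact analysis to state-dependent Hessians also remains open.

## Appendix A. Proof Details

We write $x\lesssim y$ for $x\le d^{o(1)}y$. The symbols $O(\cdot)$ and $\asymp$ hide only constants. The operator $\mathbb E_t$ conditions on everything before the samples of step $t$.

### A.1 Proof Details for a Single Step

The general matrix deviation inequality (Vershynin, 2018, Theorem 11.1.5) states the following. Let $Z$ be a standard Gaussian matrix, $g$ a standard Gaussian vector, and $f$ a seminorm with $f(x)\le\ell|x|$. Then
$$\mathbb E\sup_{w\in\mathcal W}|f(Zw)-\mathbb Ef(Zw)|\le C\ell\,\mathbb E\sup_{w\in\mathcal W}|g\cdot w|.$$
Apply it to the simplex. Gaussian concentration upgrades the expectation to an $L^4$ norm, and allows us to replace $\mathbb Ef(g)$ by its root mean square. For any matrix $L$ and any sample-dependent weights, we obtain
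$$\Big\|\,|L\bar\xi|-|w|\sqrt{\operatorname{tr}LSL^\top}\,\Big\|_{L^4}\le C\sqrt{\|LSL^\top\|\log N}. \tag{9}$$

Fix $e$ and write one cost as $J=|e+S^{1/2}z|^2$, with $z$ standard Gaussian. Define
$$h(y)=\sum_i\mathbb E[w_i\mid J_i=y].$$
Then
$$0\le h\le N,\quad\mathbb Eh(J)=1,\quad\mathbb Eh(J)^2\le N\,\mathbb E|w|^2,\quad\mathbb E\bar\xi=S^{1/2}\mathbb E[h(J)z]. \tag{10}$$

The standard deviation of $J$ is $\varsigma(e)=(4e^\top Se+2\operatorname{tr}S^2)^{1/2}$. Put $\psi=a\varsigma/2$, so that $\nabla\psi(e)=2aSe/\varsigma(e)$.

**Lemma 6.** *For an admissible design, uniformly in $e$,*
$$\mathbb E\bar\xi=-(1+\alpha(e))\nabla\psi(e)+\epsilon(e),\qquad|\alpha(e)|+|\epsilon(e)|\lesssim d^{-1/8}.$$
*Moreover, $\big|\mathbb E|w|^2-\nu\big|\lesssim d^{-1/8}\nu$ and $\mathbb E|w|^4\lesssim\nu_4$.*

*Proof.* Put $p=S^{1/2}e$, $J^\circ=J-\mathbb EJ$, $Y=J^\circ/\varsigma$ and $q=10\log(Nd)$. Admissibility gives $\varsigma\ge c\sigma\sqrt d$.

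*Direction of the mean.* Let $\Xi=2p+Sz$, and let $\Gamma=\nabla J\cdot\Xi$ be the usual Stein factor of $J$ (Nourdin and Peccati, 2012). Then $\mathbb E\Gamma=\varsigma^2$ and $\operatorname{Var}\Gamma\le9\sigma^2\varsigma^2$.

For fixed $u$, the vector field $\Gamma u-(u\cdot\nabla J)\Xi$ is orthogonal to $\nabla J$. Gaussian integration by parts therefore gives
$$\mathbb E\big[h(J)\,(\Gamma z-J^\circ\nabla J-S\nabla J)\big]=0,$$
first for smooth $h$ and then for bounded measurable $h$. Rearranging,
$$\varsigma^2\mathbb E[hz]=2p\,\mathbb E[hJ^\circ]+\mathbb E\big[h\big((\varsigma^2-\Gamma)z+2J^\circ Sz+S\nabla J\big)\big].$$
Along any unit vector, the last parenthesis is a polynomial of degree at most three with $L^2$ norm $O(\sigma\varsigma)$. By hypercontractivity, its $L^q$ norm is $O(q^{3/2}\sigma\varsigma)$. By (10), the conjugate norm of $h$ is at most $N^{1/q}=O(1)$. Consequently,
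$$\big|\mathbb E\bar\xi-2\,\mathbb E[hY]\,Se/\varsigma\big|\lesssim\sigma^{3/2}/\varsigma\lesssim\sqrt{\sigma/d}\lesssim d^{-1/8}.$$
It remains to compare $\mathbb E[hY]=\mathbb E\sum_iw_iY_i$, and the moments of $|w|$, with their Gaussian values.

*Coupling the costs.* We use a martingale embedding, as in Eldan et al. (2020). Write $z=\mathsf B_1$ for a Brownian motion $\mathsf B$. Then
$$J^\circ=\int_0^1\mathsf K_s\cdot d\mathsf B_s,\qquad \mathsf K_s=2p+2S\mathsf B_s.$$
Let $\ell_s^2=\mathbb E|\mathsf K_s|^2$, whose integral is $\varsigma^2$. By Lévy's characterization,
$$g=\varsigma^{-1}\int_0^1\ell_s\frac{\mathsf K_s}{|\mathsf K_s|}\cdot d\mathsf B_s$$
is standard normal. Gaussian concentration gives $\big\||\mathsf K_s|-\ell_s\big\|_{L^q}\le C\sigma\sqrt q$. The Burkholder–Davis–Gundy inequality then yields
$$\|Y-g\|_{L^q}\le Cq\sigma/\varsigma\lesssim d^{-1/2}.$$
Couple the $N$ samples independently in this way.

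For a rank rule, $|w|$ is constant and $\sum_iw_{(i)}Y_{(i)}$ is $1$-Lipschitz in the maximum norm. This proves the lemma for rank rules.

For normalized MPPI, the chi-square lower tail gives $\Pr(\hat s(g)\le x)\le(3x)^{N-1}$. Hence, outside an event of probability $O(d^{-1/8}N^{-2})$,
$$\hat s(g)\ge d^{-1/8},\qquad\max_i|g_i|\lesssim1,\qquad\max_i|Y_i-g_i|\lesssim d^{-1/2}.$$
On this event the standardized costs differ by $\lesssim d^{-1/4}$, so the weights have relative differences of that order. The exceptional event contributes $\lesssim d^{-1/8}$ to $\mathbb E\sum_iw_iY_i$, by Hölder's inequality. Its contributions to the moments of $|w|$ are within the claimed bounds because $\nu\ge N^{-1}$ and $\nu_4\ge N^{-2}$. ∎

### A.2 Proof Details for Theorem 1(i)

**Step 0: scales.** Put $\Lambda=F(I-\eta S)$, $\tau=\eta\sigma$ and $X=\operatorname{tr}P$. Note that $b\asymp1+\nu\sigma$.

Any solution of (3) has $\eta\le\sqrt2a/\|S\|_F$. Since $a\le\sqrt{2\log N}$, throughout this range
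$$\tau\le Ca/\sqrt d\lesssim d^{-1/2},\qquad\|\Lambda\|\le1-\tau/K.$$
The first equation in (3) therefore has the unique solution
$$P=\sum_{j\ge0}\Lambda^j(\Omega+\nu FSF^\top)(\Lambda^j)^\top,\qquad\|P\|=O(b/\tau).$$
The left side of the second equation tends to zero as $\eta\to0$ and exceeds $4a^2$ at the upper endpoint. So a solution exists.

At a solution, $4a^2\le C\tau bd/\sigma+2\tau^2d$. Hence
$$\tau\ge c\min\{a^2\sigma/(bd),\ a/\sqrt d\}\ge c/d. \tag{11}$$
The matrix $\Lambda^jF$ has at least $d-(j+1)\varrho$ singular values of size at least $(1-\tau)^j$. Also, $\Omega+\nu FSF^\top\succeq cbFF^\top$. Summing over $j\le c/\tau$ gives
$$X\asymp bd/\tau,\qquad\tau^2X\ge c,\qquad\sigma/\tau=O(d^{-1/4}X). \tag{12}$$

Write $\varsigma_*^2=4\operatorname{tr}SP+2\operatorname{tr}S^2$, so that $\eta=2a/\varsigma_*$. Let $y=|e|/\sqrt X$. Comparing $e^\top Se$ with $\operatorname{tr}SP$ gives
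$$|\nabla\psi(e)|\le\tau\sqrt X\max(1,y),\qquad e\cdot\nabla\psi(e)\ge c\tau X\min(y^2,y). \tag{13}$$

Below, $\bar{\mathbb E}$ also averages over a uniform time $t\le T$. The estimates hold for all sufficiently large $T$, depending on $d$ and $e_1$. Put $\|x\|_{\rm av}^2=\bar{\mathbb E}|x_t|^2$.

**Step 1: a moment bound.** By (9), Lemma 6 and admissibility,
$$\mathbb E_t|\bar\xi_t|^2\lesssim bd\asymp\tau X,\qquad\mathbb E_t|\bar\xi_t|^4\lesssim\nu_4\sigma^2d^2+\sigma^2\lesssim\tau X^2.$$
Apply the inequality
$$|e+x|^4\le|e|^4+4|e|^2e\cdot x+C(|e|^2|x|^2+|x|^4)$$
to both additions in (1). Lemma 6, (12) and (13) give
$$\mathbb E_t|e_{t+1}|^4-|e_t|^4\le\tau X^2\big(-cy_t^3+d^{o(1)}(1+y_t^2)\big).$$
Telescoping yields $\bar{\mathbb E}y_t^3\lesssim1$.

**Step 2: a linear process with the same noise.** Define
$$n_t=\bar\xi_t-\mathbb E_t\bar\xi_t,\qquad\chi_t=Fn_t+\zeta_t,\qquad v_{t+1}=\Lambda v_t+\chi_t,\quad v_1=0.$$
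The $\chi_t$ are martingale differences, so $\mathbb E|v_t|^2\lesssim X$. Since $|u\cdot\bar\xi|\le\max_i|u\cdot\xi_i|$,
$$|\mathbb E_t\bar\xi_t|\lesssim\sqrt\sigma,\qquad\mathbb E_t(u\cdot\chi_t)^2\lesssim\sigma|u|^2. \tag{14}$$
We claim that, for every fixed $0\preceq M\preceq I$,
$$\bar{\mathbb E}\,|v_t^\top Mv_t-\operatorname{tr}MP|\le d^{-c}X. \tag{15}$$

Put $M_j=(\Lambda^j)^\top M\Lambda^j$, so that $\sum_j\|M_j\|=O(1/\tau)$. With $j=t-1-s$,
$$v_t^\top Mv_t=\sum_{s<t}\chi_s^\top M_j\chi_s+2\sum_{s<t}\chi_s^\top M_j\Lambda v_s.$$
By (14) and (12), the second sum has mean zero and variance $\lesssim\sigma X/\tau\lesssim d^{-1/4}X^2$.

For the first sum, (9), (14) and the independence of $\zeta_s$ give
$$\mathbb E\Big|\chi_s^\top M_j\chi_s-\operatorname{tr}M_j\big(\Omega+|w_s|^2FSF^\top\big)\Big|\lesssim\|M_j\|\sqrt{\sigma bd}\lesssim d^{-1/8}bd\,\|M_j\|.$$
These errors sum to $\lesssim d^{-1/8}X$. Replacing $|w_s|^2$ by its conditional mean leaves a martingale sum with variance
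$$\lesssim\nu_4\sigma^2d^2/\tau\lesssim d^{-1/K}X^2.$$
Replacing that conditional mean by $\nu$ costs $\lesssim d^{-1/8}X$, by Lemma 6. The remaining deterministic sum tends to $\operatorname{tr}MP$. This proves (15).

**Step 3: the two drifts agree.** Put $\Delta_t=e_t-v_t$ and
$$\nabla_t=\nabla\psi(e_t)-\nabla\psi(v_t),\qquad r_t=\big(\mathbb E_t\bar\xi_t+\nabla\psi(e_t)\big)+\big(\eta Sv_t-\nabla\psi(v_t)\big).$$
Then
$$\Delta_{t+1}=F(\Delta_t-\nabla_t+r_t). \tag{16}$$
Lemma 6 and (13) control the first part of $r_t$. The squared norm of its second part is at most $\eta^2\sigma|v_t^\top Sv_t-\operatorname{tr}SP|$. Thus (12), (15) and Step 1 give
$$\|r\|_{\rm av}\le d^{-c}\tau\sqrt X.$$

Let $\hat e$ be the unit vector in the direction $(2S^{1/2}e,\sqrt2\|S\|_F)\in\mathbb R^{d+1}$, and define $\hat v$ likewise. Direct calculation gives
$$\kappa_t:=\Delta_t\cdot\nabla_t=\frac a4\big(\varsigma(e_t)+\varsigma(v_t)\big)|\hat e_t-\hat v_t|^2,\qquad|\nabla_t|^2\le a^2\sigma|\hat e_t-\hat v_t|^2.$$
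Since $\varsigma\ge c\sigma\sqrt d$, we have $2|\nabla_t|^2\le\kappa_t$ for large $d$. Hence (16) implies
$$|\Delta_{t+1}|^2\le|\Delta_t|^2-\kappa_t+2|\Delta_t||r_t|+2|r_t|^2.$$
Since $\|\Delta\|_{\rm av}\lesssim\sqrt X$, telescoping gives $\bar{\mathbb E}\kappa_t\le d^{-c}\tau X$.

Separating the cases $\varsigma(v_t)\ge\varsigma_*/2$ and $\varsigma(v_t)<\varsigma_*/2$ shows that
$$|\nabla_t|^2\le4\tau\kappa_t+2\eta^2\sigma\,|\varsigma(v_t)^2-\varsigma_*^2|.$$
Therefore $\|\nabla\|_{\rm av}\le d^{-c}\tau\sqrt X$. With $\theta_t=\varsigma_*/\varsigma(e_t)$ we have $\nabla\psi(e_t)=\eta S\theta_te_t$, and so
$$\|\theta e-v\|_{\rm av}\le d^{-c}\sqrt X. \tag{17}$$

**Step 4: the two lengths agree.** Let $k=\lceil\tau^{-1}\log^2d\rceil$. Iterating (16) gives
$$\|\Delta_t-F^k\Delta_{t-k}\|_{\rm av}\le d^{-c}\sqrt X.$$
The matrix $\Lambda^k$ has norm smaller than any fixed negative power of $d$. Conditionally on the past at time $t-k$, the inner product of $v_t-\Lambda^kv_{t-k}$ with $F^k\Delta_{t-k}$ has mean zero. By (14), its variance is $\lesssim(\sigma/\tau)|\Delta_{t-k}|^2$. Using (12), we conclude that
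$$\bar{\mathbb E}|v_t\cdot\Delta_t|\le d^{-c}X.$$

Now apply Markov's inequality to this bound, (15) and (17). Outside an event of probability $d^{-c}$,
$$|v_t|^2=(1+O(d^{-c}))X,\qquad e_t\cdot v_t=(1+O(d^{-c}))X,\qquad|\theta_te_t-v_t|\le d^{-c}\sqrt X.$$
Taking the inner product of the last vector with $v_t$ gives $\theta_t=1+O(d^{-c})$. Hence $y_t=1+O(d^{-c})$.

Step 1 and Hölder's inequality control the exceptional event, so $\bar{\mathbb E}|e_t|^2=(1+O(d^{-c}))X$. Finally, $\|\bar\xi\|_{\rm av}^2\lesssim\tau X$, so the same estimate holds for $e_t^+$. ∎

### A.3 Proof Details for Optimal Covariance Design

Take an admissible design and a solution of (3). Put $G=\eta S$ and $P_0=\sum_j\Lambda^j\Omega(\Lambda^j)^\top$.

**Lemma 7.** *If $\varrho/(\tau d)\to0$, then*
$$\eta\operatorname{tr}\Omega+\nu\operatorname{tr}G+\operatorname{tr}G^2=(2+o(1))a^2,\qquad\operatorname{tr}P=(1+o(1))\Big(\frac{\nu d}{2\eta}+\operatorname{tr}P_0\Big). \tag{18}$$

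*Proof.* Take traces in the first equation of (3). By (2),
$$(2+O(\tau))\operatorname{tr}GP=bd+O(\varrho b/\tau).$$
Substitution in the second equation gives the first claim.

For the second claim, $2G$ agrees with $2G-G^2$ up to a factor $1+O(\tau)$ in the semidefinite order, and
$$F(2G-G^2)F^\top=(I-\Lambda\Lambda^\top)-(I-FF^\top).$$
Multiply by $\Lambda^j$ on the left and its transpose on the right, sum over $j$, and take traces. The first term gives $d$ and the second gives $O(\varrho/\tau)$. ∎

**Proof of Theorem 1(ii).** Lemma 7 applies by (11). The commutator hypothesis and (2) give
$$\|F^\top G^{-1}F-G^{-1}\|_1=O(\varrho/\tau).$$
Multiply $P_0=\Lambda P_0\Lambda^\top+\Omega$ by $G^{-1}$ and take traces. Since $\|P_0\|=O(1/\tau)$,
$$(2+O(\tau))\operatorname{tr}P_0=\operatorname{tr}G^{-1}\Omega+O(\varrho/\tau^2).$$
The main term has order $d/\tau$. Hence
$$\operatorname{tr}P=(1+o(1))\,\frac{\nu d+\operatorname{tr}S^{-1}\Omega}{2\eta}.$$
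Solving the first equation of (18) for $\eta$ gives (4). ∎

The commutator hypothesis holds for $S=\sigma\phi(\Omega)$ whenever $\phi$ has bounded $C^2$ norm on $[1/K,K]$. To see this, extend $\phi$ to a compactly supported function and apply Fourier inversion. Then use $\int|s\hat\phi(s)|\,ds=O(1)$ and
$$\|[F,e^{is\Omega}]\|_1\le|s|\,\|[F,\Omega]\|_1=O(|s|\varrho).$$

**Proof of Theorem 2 and Corollary 3.** The objective in (5) is strictly convex and diverges at the boundary of its domain. The feasible set is bounded and has an interior point. The minimizer is therefore unique, and its optimality conditions are (6).

*Scales of the optimum.* By (6), all eigenvalues of $G_\star$ have a common order $g$. Equations (6) and the tight constraint give
$$\eta_\star\asymp g\sqrt{\nu(\nu+g)},\qquad g(\nu+g)\asymp\frac{a^2}d,\qquad\|S_\star\|^{-2}\asymp\nu(\nu+g),\qquad\mathcal V\asymp\frac dg. \tag{19}$$
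In particular, $\mathcal V=O(d^2\nu/a^2+d^{3/2}/a)$.

If $\nu\sqrt d/a\to\infty$, then $g/\nu\to0$. The cubic term in (6) and the term $\operatorname{tr}G^2$ in (5) are then negligible. If $\nu\sqrt d/a\to0$, then $\nu/g\to0$. The quadratic term in (6), the first two terms of the constraint, and the first term of the objective are then negligible. Substitution gives both parts of Corollary 3. Its remark about $N=o(\sqrt d)$ follows from $a\le\sqrt{N\nu}\le N\nu$.

*Part (ii).* If $\nu\ge1/d$, then (19) gives $c\le\sigma\le Cd^{3/4}$, $\nu\sigma=O(1)$, and $\sigma\ge c/(\nu+a/\sqrt d)$. Thus $S_\star$ is admissible and satisfies the growth condition in Theorem 1(ii).

By (6), $S_\star/\sigma=\phi(\Omega)$, where $\phi$ is the inverse of $x\mapsto\alpha_1x^2+\alpha_2x^3$, with $\alpha_i\ge0$ and $\alpha_1+\alpha_2\asymp1$. This function has bounded $C^2$ norm on $[1/K,K]$. Formula (4) therefore applies, and its value at $S_\star$ is $\mathcal V$.

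*Part (i).* We argue along subsequences. If $\varrho>0$ and $\tau d$ is bounded, then (12) gives $X\ge cd^2$, whereas $\mathcal V=o(d^2)$. We may therefore assume the hypothesis of Lemma 7.

Let $R=\nu\operatorname{tr}G+\operatorname{tr}G^2$ and define
$$v_R=\min\big\{\tfrac12\operatorname{tr}\hat G^{-1}\Omega:\ \hat G\succ0,\ \nu\operatorname{tr}\hat G+\operatorname{tr}\hat G^2\le R\big\}.$$
The minimizer satisfies the first equation of (6) with some multiplier $\mu$, and it uses the whole budget $R$. Its eigenvalues therefore have order $\tau$. Consequently $v_R\asymp d/\tau$ and $\mu\asymp[\tau^2(\nu+\tau)]^{-1}$. Lagrangian duality gives, for every $G'\succ0$,
$$v_R+\mu R\le\tfrac12\operatorname{tr}G'^{-1}\Omega+\mu(\nu\operatorname{tr}G'+\operatorname{tr}G'^2). \tag{20}$$

Fix $\epsilon>0$. For $x\ge0$, define $\gamma(x)>0$ by
$$\mu(\nu\gamma+2\gamma^2)=x+\epsilon/\tau.$$
Let $f$ satisfy $f'=1/(2\gamma)$, and put $G'=\gamma(P_0)$. Then $|f'|\le C_\epsilon/\tau$ and $|f''|\le C_\epsilon$.

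Put $P_0^+=(I-G)P_0(I-G)$, so that $P_0-\Omega=FP_0^+F^\top$. The ordered eigenvalues of $FP_0^+F^\top$ are at most those of $P_0^+$, and their total deficit is $O(\varrho/\tau)$. Hence
$$\operatorname{tr}f(P_0-\Omega)=\operatorname{tr}f(P_0^+)+O_\epsilon(\varrho/\tau^2).$$
Expand both sides at $P_0$. For a perturbation $E$, the remainder in the first-order expansion of $\operatorname{tr}f$ is at most $\frac12\sup|f''|\,\|E\|_F^2$. Both perturbations have operator norm $O(1)$, so
$$\tfrac12\operatorname{tr}G'^{-1}\Omega=\operatorname{tr}(G'^{-1}P_0G)+O_\epsilon(d+\varrho/\tau^2).$$
The error is $o(d/\tau)$. Since $G'^{-1}P_0\preceq\mu(\nu I+2G')$ and $2\operatorname{tr}G'G\le\operatorname{tr}G'^2+\operatorname{tr}G^2$,
$$\tfrac12\operatorname{tr}G'^{-1}\Omega\le\mu R+\mu\operatorname{tr}G'^2+o(d/\tau).$$
Insert this in (20) and use the definition of $\gamma$:
$$v_R\le\operatorname{tr}P_0+\epsilon d/\tau+o(d/\tau).$$
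As $\epsilon$ is arbitrary, $\operatorname{tr}P_0\ge(1-o(1))v_R$.

By (18), the pair consisting of $\eta$ and the minimizer for $v_R$ becomes feasible in (5) after scaling by $1-o(1)$. Thus $\operatorname{tr}P\ge(1-o(1))\mathcal V$, and Theorem 1(i) completes the proof. ∎

### A.4 Proof Details for the General Lower Bound

Constants in this subsection are absolute. Fix $k\in[1,N]$. We treat separately the steps with $\mathbb E|w|^2\le1/k$ and those with $\mathbb E|w|^2>1/k$.

**Lemma 8 (diffuse weights).** *Fix $S\succeq0$ and work in its eigenbasis. There is a vector $\gamma\in[0,1]^d$, depending only on $S$ and $N/k$, with*
$$|\gamma|^2\le4\log(N/k)+8,$$
*such that $|\mathbb E\bar\xi_j|\le\gamma_j|e_j|$ for every $j$, every $e$, and every monotone rule with $\mathbb E|w|^2\le1/k$.*

*Proof.* Directions with zero variance are not updated and only add a constant to the cost. We may therefore assume that all eigenvalues $\sigma_j$ are positive. The function $h$ in (10) is nonincreasing.

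*Removing the dependence on $e$.* Let $x=e+S^{1/2}z$, $J=|x|^2$ and $J_0=\sum_j\sigma_jz_j^2$. For $s\ge0$, Gaussian integration gives
$$\mathbb E\exp(-sJ)=\mathbb E\exp(-sJ_0)\prod_j\exp\Big[\frac{e_j^2}{2\sigma_j}\Big(\frac1{1+2s\sigma_j}-1\Big)\Big].$$
The product is the Laplace transform of a nonnegative compound Poisson variable $Z$. Thus $J$ has the law of $J_0+Z$, with $Z$ independent of $z$. Moreover,
$$\mathbb E[x_j\exp(-sJ)]=\frac{e_j\,\mathbb E\exp(-sJ)}{1+2s\sigma_j},\qquad\mathbb E[z_j^2\exp(-sJ_0)]=\frac{\mathbb E\exp(-sJ_0)}{1+2s\sigma_j}. \tag{21}$$
Put $h_0(y)=\mathbb Eh(y+Z)$. Uniqueness of Laplace transforms gives $\mathbb E[x_jh(J)]=e_j\,\mathbb E[z_j^2h_0(J_0)]$. Therefore
$$\mathbb E\bar\xi_j=-g_je_j,\qquad g_j=1-\mathbb E[z_j^2h_0(J_0)].$$
The function $h_0$ is nonincreasing and satisfies $\mathbb Eh_0(J_0)=1$ and $\mathbb Eh_0(J_0)^2\le N/k$.

*Reduction to thresholds.* Let $\Phi$ be the distribution function of $J_0$. By monotonicity, there is a probability measure $\pi$ on $(0,1]$ such that, almost surely,
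$$h_0(J_0)=\int p^{-1}\mathbf 1\{\Phi(J_0)\le p\}\,\pi(dp).$$
Hence $g_j=\int g_j(p)\,\pi(dp)$, where $g_j(p)=1-\mathbb E[z_j^2\mid\Phi(J_0)\le p]$.

Let $\Phi(y_p)=p$, and let $\mathcal E$ be a standard exponential variable. By (21),
$$g_j(p)=1-\frac{\mathbb E\,\Phi(y_p-2\sigma_j\mathcal E)}{\Phi(y_p)}.$$
Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $\{(z,y):J_0(z)\le y\}$ is convex, $\Phi$ is log-concave. It follows that $g_j(p)$ lies in $[0,1]$ and is nonincreasing in $p$.

*The bound.* For $u\ge0$ coordinatewise, $\mathbb E\exp\sum_ju_j(1-z_j^2)\le\exp|u|^2$. Condition on $\Phi(J_0)\le p$, apply Jensen's inequality, and take $u=g(p)/2$. This gives
$$|g(p)|^2\le4\log(1/p).$$
By Cauchy–Schwarz,
$$\pi((0,p])\le\mathbb E\big[h_0(J_0)\mathbf 1\{\Phi(J_0)\le p\}\big]\le\sqrt{pN/k}.$$
Thus $\pi$ stochastically dominates the law of $k\mathsf U^2/N$, where $\mathsf U$ is uniform on $(0,1)$. Consequently
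$$0\le g_j\le\gamma_j:=\mathbb E\,g_j(k\mathsf U^2/N).$$
Jensen's inequality gives $|\gamma|^2\le4\,\mathbb E\log\big(N/(k\mathsf U^2)\big)=4\log(N/k)+8$. ∎

**Lemma 9 (concentrated weights).** *Fix $S,M\succeq0$ and $\delta>0$. There is a matrix $0\preceq M'\preceq M$ with*
$$\operatorname{tr}(M'+\delta I)^{-1}\le\operatorname{tr}(M+\delta I)^{-1}+Ck\log N/\delta$$
*such that, for every $e$ and every rule with $\mathbb E|w|^2\ge1/k$,*
$$\mathbb E(e+\bar\xi)^\top M(e+\bar\xi)\ge e^\top M'e.$$

*Proof.* Let $r=\lceil C_1k\log N\rceil$ for a large constant $C_1$, and put $A=M^{1/2}SM^{1/2}$. By interlacing, a perturbation of rank at most $r$ between positive semidefinite matrices changes $\operatorname{tr}(\,\cdot+\delta I)^{-1}$ by at most $r/\delta$.

If $\operatorname{rank}A<r$, let $\Pi_0$ project onto the range of $A$. Then $M'=M^{1/2}(I-\Pi_0)M^{1/2}$ works, because $M^{1/2}\bar\xi$ lies in that range.

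Otherwise, let $\alpha>0$ be the $r$th largest eigenvalue of $A$. Define $\Theta=\min(I,\alpha A^{-1})$ spectrally, with value $1$ on the kernel. Set
$$L=\Theta^{1/2}M^{1/2},\qquad M_1=L^\top L,\qquad A_1=LSL^\top=\min(A,\alpha I).$$
Then $M_1\preceq M$, $\operatorname{rank}(M-M_1)<r$, and $\operatorname{tr}A_1\ge r\|A_1\|$. By (9),
$$\mathbb E|L\bar\xi|^2\ge\frac{\operatorname{tr}A_1}{2k}-C\|A_1\|\log N\ge\frac{\operatorname{tr}A_1}{4k}.$$
With $y=Le$, the bound on the maximum of $N$ Gaussians gives
$$\mathbb E[y\cdot L\bar\xi]\ge-\sqrt{2\log N\;y^\top A_1y}.$$
The arithmetic–geometric mean inequality now yields
$$\mathbb E|y+L\bar\xi|^2\ge y^\top(I-\Pi)y,\qquad\Pi=\frac{8k\log N}{\operatorname{tr}A_1}A_1\preceq\tfrac12I.$$

Take $M'=L^\top(I-\Pi)L$. For $x\ge x'\ge\delta$ we have $1/x'-1/x\le\delta^{-1}\log(x/x')$. Apply this to the ordered eigenvalues, and use $L(M_1+\delta I)^{-1}L^\top\preceq I$:
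$$\operatorname{tr}(M'+\delta I)^{-1}-\operatorname{tr}(M_1+\delta I)^{-1}\le\frac1\delta\log\frac{\det(M_1+\delta I)}{\det(M'+\delta I)}\le-\frac{\log\det(I-\Pi)}\delta\le\frac{16k\log N}\delta.$$
Passing from $M$ to $M_1$ costs at most $r/\delta$ more. ∎

**Proof of Theorem 4.** Assume $\mathcal J<\infty$ and fix $\delta>0$. For a random vector $e$, let $s_1^2,\dots,s_d^2$ be the eigenvalues of $\mathbb Eee^\top$. Define
$$V(e)=\min_{M\succeq0}\big\{\mathbb Ee^\top Me+\operatorname{tr}(M+\delta I)^{-1}\big\}=\sum_j\varphi(s_j),$$
where $\varphi(s)=2s-\delta s^2$ for $s\le1/\delta$ and $\varphi(s)=1/\delta$ otherwise. The identity follows in the eigenbasis of $\mathbb Eee^\top$ from $((M+\delta I)^{-1})_{jj}\ge1/(M_{jj}+\delta)$. If this matrix is singular, the minimum is understood as an infimum. Note that $0\le V\le d/\delta$.

The $s_j$ are the singular values of the map $u\mapsto u\cdot e$ into $L^2$. Mirsky's inequality bounds the $\ell_1$ distance between the singular values of two operators by the trace norm of their difference (Bhatia, 1997). Since $\varphi$ is $2$-Lipschitz, in any fixed orthonormal basis
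$$|V(e)-V(e')|\le2\sum_j\|e_j-e'_j\|_{L^2}. \tag{22}$$
Put $x_t^2=\mathbb E|e_t|^2$. We follow $V$ through the three operations in (1).

*The update.* Let
$$\tilde e_t=e_t+\mathbf 1\{\mathbb E_t|w|^2\le1/k\}\,\mathbb E_t\bar\xi_t.$$
For a deterministic $M\succeq0$, take $M'$ from Lemma 9. It is deterministic because $S_t$ is. Use Jensen's inequality on the displayed event and Lemma 9 on its complement to obtain
$$\mathbb E(e_t^+)^\top Me_t^+\ge\mathbb E\,\tilde e_t^\top M'\tilde e_t.$$
Minimizing over $M$ gives $V(e_t^+)\ge V(\tilde e_t)-Ck\log N/\delta$. Lemma 8, (22) and Cauchy–Schwarz then give
$$V(e_t^+)\ge V(e_t)-4x_t\sqrt{\log(N/k)+2}-Ck\log N/\delta.$$

*The shift.* By (2) and interlacing, $V(Fe_t^+)\ge V(e_t^+)-\varrho/\delta$.

*The revision.* Let $P=\mathbb Ee_{t+1}e_{t+1}^\top\succ0$. The minimizer for $V(e_{t+1})$ is $M=(P^{-1/2}-\delta I)_+$. Since $\zeta_t$ is centered and independent of $e_t^+$,
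$$V(e_{t+1})-V(Fe_t^+)\ge\operatorname{tr}M\Omega\ge\operatorname{tr}P^{-1/2}\Omega-\delta\operatorname{tr}\Omega.$$
In the eigenbasis of $P$, concavity and Hölder's inequality give
$$\operatorname{tr}\Omega^{2/3}\le\sum_j(\Omega_{jj})^{2/3}\le(\operatorname{tr}P^{-1/2}\Omega)^{2/3}(\operatorname{tr}P)^{1/3}.$$
Thus $\operatorname{tr}P^{-1/2}\Omega\ge\|\Omega\|_{2/3}/x_{t+1}$.

Add the three estimates and average over time. The bounded potential telescopes away. Since $\|F\|\le1$, the limiting upper average of $x_t^2$ is at most $\bar{\mathcal J}$. Jensen's inequality therefore gives
$$\frac{\|\Omega\|_{2/3}}{\sqrt{\bar{\mathcal J}}}\le4\sqrt{\bar{\mathcal J}\,(\log(N/k)+2)}+\frac{Ck\log N+\varrho}\delta+\delta\operatorname{tr}\Omega.$$
Optimizing over $\delta$ proves (7). ∎

### A.5 Proof Details for the Two-Thirds Law

**Proof of Theorem 5.** Put $\ell=\log(N/\sqrt d)$. Then $\ell\asymp\log N$ and $\|\Omega\|_{2/3}\asymp d^{3/2}$.

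*Lower bound.* Apply (7) with $k=\sqrt d/\log N$, so that $\log(N/k)+2=(1+o(1))\ell$. We may assume $\bar{\mathcal J}\le\|\Omega\|_{2/3}/\sqrt\ell$. The last term of (7) is then $O(d^{3/2}\ell^{-1/4})$, which is $o(\|\Omega\|_{2/3})$. Since $\operatorname{tr}\Omega=d=o(d^{3/2}/\sqrt\ell)$, the lower bound in (8) follows.

*Upper bound.* Take $S=\sqrt d\,\Omega^{1/3}$. For any admissible rule with $a\to\infty$ and $\nu\sqrt d\to0$, Theorem 1(ii) applies and gives
$$\mathcal J=(1+o(1))\,\frac{\|\Omega\|_{2/3}}{2\sqrt2\,a}. \tag{23}$$
The top-$k$ average with $k=\lceil\sqrt d\log d\rceil$ is monotone and has $\nu=1/k$. Its constant $a$ is at least the expected $k$th largest of $N$ standard normals. This expectation is $(1+o(1))\sqrt{2\log(N/k)}=(1+o(1))\sqrt{2\ell}$. This proves (8).

*Normalized MPPI.* First consider the weights $w_i\propto L_i=\exp(-\beta g_i-\beta^2/2)$. Gaussian integration by parts gives $a=\beta(1-\nu)$.

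Fix $p\in(1,2]$. The von Bahr–Esseen inequality states that $\mathbb E|\sum_iZ_i|^p\le2\sum_i\mathbb E|Z_i|^p$ for independent centered variables. It gives
$$\Pr\Big(\sum_iL_i<N/2\Big)\le CN^{1-p}\,\mathbb EL_1^p.$$
On the complementary event, $|w|^2\le\sum_iw_i^p\le(2/N)^p\sum_iL_i^p$. Hence
$$\nu\le CN^{1-p}\exp\big(p(p-1)\beta^2/2\big). \tag{24}$$

Now let $\beta=O(\sqrt{\log N})$. Outside an event of probability $N^{-3}$, we have $\hat s=1+O(\sqrt{\log N/N})$ and $\max_i|g_i|=O(\sqrt{\log N})$. There, dividing the costs by $\hat s$ changes each weight by a factor $1+O(N^{-1/2}\log^{3/2}N)$. Thus normalized MPPI also satisfies (24), and it has $a=(1+o(1))\beta$ whenever $\beta\to\infty$ and the right side of (24) tends to zero.

For a small fixed $\epsilon>0$, take $p=2$ and $\beta^2=(1-\epsilon)\ell$. Then $\nu_4\le\nu\le d^{-1/2-c}$, so the design is admissible. By (23), its cost is asymptotically $\sqrt{2/(1-\epsilon)}$ times (8).

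If $\log N/\log d\to\infty$, take $p=1+\epsilon$ and $\beta^2=2(1-\epsilon)\log N$. Then $\nu\le CN^{-\epsilon^3}\le1/d$ for large $d$. The design is again admissible, and its cost is asymptotically $(1-\epsilon)^{-1/2}$ times (8). ∎
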